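# Exponential Amplification of the Optimality Loss in Two-Timescale Queue-Driven Service Chaining

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two-timescale control of network function virtualization re-places virtual network functions (VNFs) every $T_\Delta$ slots, and sets processing and routing rates in each slot from backlogs scaled by a stepsize $\epsilon$. Let $\eta=\epsilon T_\Delta$. For quadratic costs, Chen et al. state that slow placement adds $O(\eta^2)$ to the time-average cost, with a coefficient polynomial in the number $N$ of virtual machines (VMs). Standard drift analysis gives only $O(\eta)$. This paper shows that the exponent two is exact, but that the coefficient must be exponential. We construct bounded-degree platforms with $N=30m+10$ VMs and one chain of three VNFs. On them, every stable queue-driven policy with $T_\Delta\ge2$ loses $\Omega(\min\{4^m\eta^2,4^{-m}\})$, whatever its placement rule. This class covers the stochastic dual gradient and learn-and-adapt methods with exact per-slot minimization. Conversely, for bounded i.i.d. arrivals and prices, with prices bounded away from zero and under the Slater condition, the dual gradient method loses $O(\epsilon+\eta^2)$ on every platform. The coefficient is at most singly exponential in the number of queues.

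## I. Introduction

In network function virtualization (NFV), a service passes through a prescribed sequence of VNFs hosted on VMs. Rates and routes can be adjusted in every slot, whereas replacing the VNF of a VM disrupts service and should be done rarely. An operator therefore needs to know how much cost a long placement interval adds.

Chen et al. [1] study this question for quadratic costs. Their stochastic dual gradient method uses $\epsilon$ times the backlogs as Lagrange multipliers and updates the placement every $T_\Delta$ slots. Their second method adds a learned offset to the multipliers, following [2]. For the first method, the bound printed in [1, Sec. IV-B] has the form
$$\text{cost}\le \text{optimum}+O(\epsilon)+O(N^2\eta^2),\qquad \eta:=\epsilon T_\Delta, \tag{1}$$
when degrees, rates, prices and service types are fixed. This is stronger in $\eta$ than what drift arguments give. Treating an outdated decision as an additive error [3] yields a loss linear in $\eta$, as in the analyses of two-timescale control [4] and delayed feedback [5]. However, the derivation in [1, App. C] treats the product of a rate and a placement indicator as Lipschitz in the backlogs, although the indicator jumps. It is thus unclear whether (1) holds, and whether it can be improved.

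Our main result is a lower bound (Theorem 1). We build platforms on which an optimal policy needs to re-place only one VM. Two backlogs at that VM must then oscillate with amplitude of order $T_\Delta$. The routing decisions elsewhere, although always up to date, double this oscillation in each of $m$ layers, unless they divert traffic at a cost. For $T_\Delta\ge2$, every stable policy that derives its rates and routes from backlogs as in [1] loses $\Omega(\min\{4^m\eta^2,4^{-m}\})$, regardless of how it places VNFs. Hence (1) is false, and $O(\log(1/\eta))$ VMs suffice for a loss of order $\eta$.

Our second result shows that this is essentially the worst case (Theorem 2). Under the i.i.d., boundedness and Slater assumptions of Section II, the dual gradient method does lose only $O(\epsilon+\eta^2)$, with a coefficient singly exponential in the number of queues. No uniqueness of multipliers or growth condition on the dual function is needed. To our knowledge, neither bound has been proved before.

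The closest earlier results concern trajectories. Sharifnassab, Tsitsiklis and Golestani [6], [7] bound the deviation of Max-Weight queues from their fluid model by a network-dependent multiple of the cumulative perturbation. Their systems have finitely many drift vectors and no cost, whereas our rates vary continuously with the backlogs. Scaled backlogs are treated as approximate multipliers in [8]. Our upper bound borrows a type of convex set introduced by Dupuis and Ishii [9] for the Skorokhod problem; see also [10] for explicit constructions. We choose its radii from lattice volumes and use the squared distance to it as a Lyapunov function. The lower bound is in the spirit of encodings of linear equations by multicommodity flows [11], [12].

Section II gives the model. Section III presents the construction and the lower bound, Section IV gives the upper bound, and Section V concludes. The longer proofs are in the Appendix.

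## II. System Model

We use the model of [1] in vector notation. There are $N$ VMs, and directed links join distinct VMs. For each service type and each stage of its chain, a VM has an input queue $Q$. It also has an output queue $q$ for services that it has just processed into that stage. Let $M$ be the total number of queues and $A(t)\in\mathbb R_+^M$ their backlogs, with $A(0)$ fixed.

Processors and links are called *resources*, and form the set $\mathcal E$. Resource $e$ has a set $J_e$ of *tasks*:

- A processor task applies one VNF. It moves services from an input queue to the next-stage output queue of the same VM, or out of the platform after the last stage.
- A link task moves services from an input or output queue at the tail to the input queue of the same type and stage at the head.

The vector $a_j\in\mathbb Z^M$ has entry $+1$ at the source queue of task $j$, entry $-1$ at its destination queue if there is one, and zeros elsewhere. The *weight* of $j$ under a vector $\nu$ is $a_j\cdot\nu$.

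Slots are grouped into *frames* of length $T_\Delta$, and each VM hosts one VNF throughout a frame. In slot $t$, each resource selects one task and a rate $x_e(t)\in[0,x_e^{\max}]$. A processor must select a task of its installed VNF. We put $x_j(t)=x_e(t)$ for the selected task and $x_j(t)=0$ for the others. The cost and the queue dynamics are
$$\Phi(t)=\sum_e c_e(t)x_e(t)^2,\qquad A(t+1)=A(t)+R(t)-\sum_jx_j(t)a_j+I(t). \tag{2}$$
Here $R(t)\ge0$ is the vector of arrivals to the input queues. The entry $I_l(t)\ge 0$ is the amount by which the scheduled outflow of queue $l$ exceeds $A_l(t)$, so (2) agrees with [1, (3)–(4)].

Arrivals and prices are bounded and i.i.d. over slots, with $c_e(t)\ge c_{\min}>0$. Let $\omega$ bound both the total possible inflow and the total possible outflow of any queue in one slot.

A policy is *stable* if its time-average expected backlog is finite. Since increments are bounded, this implies $\mathbb E A(T)/T\to0$. Let $\Phi^*$ be the infimum of the time-average cost over stable policies with $T_\Delta=1$. The *optimality loss* of a policy is
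$$\mathcal L:=\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\,\Phi(t)-\Phi^*.$$
The *Slater condition*, as in [1, Thm. 1], requires a stationary randomized policy under which every entry of $\mathbb E[R-\sum_jx_ja_j]$ is at most $-\zeta<0$.

**Definition 1.** A policy is *queue-driven with stepsize $\epsilon$* if it uses multipliers
$$\gamma(t)=\epsilon A(t)+b(t),$$
where $\|b(t+1)-b(t)\|_\infty$ is bounded by a deterministic sequence tending to zero, in the following way. In each slot, every resource selects a permitted task $j$ of largest weight under $\gamma(t)$, with ties broken arbitrarily, and uses the rate
$$x_e(t)=\min\Big\{\frac{[a_j\cdot\gamma(t)]^+}{2c_e(t)},\,x_e^{\max}\Big\}. \tag{3}$$
The choice of VNFs at the start of each frame is unrestricted.

The *two-timescale dual gradient method* of [1] is the causal queue-driven policy with $b=0$ in which, at the first slot $\tau$ of a frame, each VM installs the VNF of a task maximizing $[a_j\cdot A(\tau)]^+$. The learn-and-adapt method is also queue-driven, because its offset moves by a vanishing stepsize times a bounded gradient.

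**Remark 1.** Definition 1 describes exact minimization of the per-slot Lagrangian given the placement, on which the analysis in [1] rests. Algorithm 1 of [1] can also be read as forbidding two resources to serve the same queue in one slot. We do not treat that variant.

## III. Lower Bound on the Optimality Loss of VNF Placement

**Theorem 1.** *For every integer $m\ge1$ there is a platform with $N=30m+10$ VMs and one chain of three VNFs such that:*

- *in-degrees and out-degrees are at most $4$, and $x_e^{\max}=3$ for all $e$;*
- *prices are constants in $[1/4,6]$, and arrivals to each input queue are constants in $[0,3]$;*
- *the Slater condition holds.*

*On this platform, for all $\epsilon>0$ and $T_\Delta\ge2$, every stable queue-driven policy with stepsize $\epsilon$ satisfies*
$$\mathcal L\ge10^{-14}\min\{4^m\eta^2,\;4^{-m}\}. \tag{4}$$

*Proof.* The platform and three lemmas are given below. Appendix A completes the argument. ∎

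Theorem 1 says that no placement rule, even a centralized one that knows the whole platform, avoids an exponential coefficient while rates and routes remain queue-driven. We have not optimized the numerical constant.

### A. Construction of the platform

A service has *class* $L\in\{1,2,3\}$ if $L$ VNFs remain to be applied. Each VM has five queues $Q_1,Q_2,Q_3,q_1,q_2$, indexed by class. Classes, and the index $i$ below, are read modulo $3$.

**Hubs.** There are two wings $w\in\{+1,-1\}$. Wing $w$ has VMs $H^w_{k,i}$, called hubs, for $0\le k\le m$ and $i\in\{1,2,3\}$. The three hubs $H_{0,i}$ are shared by both wings. We write $O=H_{0,3}$ and call all other hubs *ordinary*.

**Feeders.** For $0\le k<m$, wing $w$ has VMs $F^w_{k,i}$, called feeders. Feeder $F^w_{k,i}$ has an *inner link* to $H^w_{k,i}$ and an *outer link* to each $H^w_{k+1,i'}$ with $i'\ne i$.

**Exits.** Each ordinary hub $H$ has three private VMs $X_3,X_2,X_1$, with links
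$$H\to X_3,\quad H\to X_2,\quad X_3\to X_2,\quad X_2\to X_1,$$
and a *return link* $X_1\to H$. One further VM $O'$ has a link $O\to O'$ and a return link $O'\to H_{0,1}$.

The number of VMs is $4(6m+2)+6m+2=30m+10$.

We next fix a *plan*, which gives an average rate $x_j^*$ to each task. Tasks with $x_j^*>0$ are called *planned*. Put $\sigma^w_k=w(-1)^k$, abbreviated to $\sigma$ when $w$ and $k$ are clear.

- On the inner link of $F^w_{k,i}$, the task leaving $Q_{i+\sigma}$ is planned at rate $1$. The task leaving $Q_{i-\sigma}$ is called its *rival*.
- On each outer link of $F^w_{k,i}$, the task leaving $Q_{i-\sigma}$ is planned at rate $1$. The task leaving $Q_{i+\sigma}$ is its rival.

Tables I and II give the rest of the plan. Tasks that are neither planned nor rivals are *stray*. Table I also defines a vector $\lambda^*$, and the weights in both tables follow from it by subtraction. The symbol $\mathbf 1_i$ denotes the $i$th unit vector.

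**Table I. VMs**

| VM | $\lambda^*$ on $(Q_1,Q_2,Q_3)$ | $\lambda^*$ on $(q_1,q_2)$ | Processor weights, classes 1, 2, 3 | Planned processing |
|---|---|---|---|---|
| $F^w_{k,i}$ | $(12,16,22)-\mathbf 1_i$ | $(11,15)$ | $(12,5,7)-\mathbf 1_i$ | class 1, rate 1 |
| ordinary hub | $(11,15,21)$ | $(10,14)$ | $(11,5,7)$ | class 1, rate 1 |
| $X_3$ | $(1,4,9)$ | $(1,5)$ | $(1,3,4)$ | class 3, rate 1 |
| $X_2$ | $(1,4,11)$ | $(2,10)$ | $(1,2,1)$ | class 2, rate 2 |
| $X_1$, $O'$ | $(1,10,11)$ | $(10,11)$ | $(1,0,0)$ | class 1, rate 2 |
| $O$ | $(3,7,13)$ | $(4,11)$ | $(3,3,2)$ | classes 1 and 2, rate 1 each |

**Table II. Links**

| Link | Weights from $(Q_1,Q_2,Q_3)$ | Weights from $(q_1,q_2)$ | Planned source, rate |
|---|---|---|---|
| $F^w_{k,i}\to$ ordinary hub | $(1,1,1)-\mathbf 1_i$ | $(0,0)$ | as above, 1 |
| $F^w_{0,3}\to O$ | $(9,9,8)$ | $(8,8)$ | as above, 1 |
| $H\to X_3$ | $(10,11,12)$ | $(9,10)$ | $Q_3$, 1 |
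| $H\to X_2$ | $(10,11,10)$ | $(9,10)$ | $Q_2$, 1 |
| $X_3\to X_2$ | $(0,0,-2)$ | $(0,1)$ | $q_2$, 1 |
| $X_2\to X_1$ | $(0,-6,0)$ | $(1,0)$ | $q_1$, 2 |
| $O\to O'$ | $(2,-3,2)$ | $(3,1)$ | $q_1$, 1 |
| return link | $(-10,-5,-10)$ | $(-1,-4)$ | none |

**Arrivals.** Set $R(t)\equiv r:=\sum_jx_j^*a_j$. We check that these are valid arrivals.

For $k\ge1$, hub $H^w_{k,i}$ is fed by feeders with distinct last indices $i'$, and the one with index $i'$ supplies class $i'+\sigma^w_k$. Hub $H_{0,i}$ receives classes $i+1$ and $i-1$. Thus a hub receives at most one planned unit of each class. An ordinary hub sends out one unit of each class, so its entries of $r$ are $0$ or $1$. A feeder queue has no inflow from other VMs and planned outflow at most $3$. Queue $Q_1$ of $O'$ has arrival rate $1$. All remaining queues, including every output queue, are balanced.

**Prices.** Let $x_e^*=\sum_{j\in J_e}x_j^*$. This is $0$ on return links and $1$ or $2$ elsewhere. Call a vector $\nu$ *consistent* if the two planned tasks of the processor of $O$ have equal weight under $\nu$. No other resource has two planned tasks. For consistent $\nu$, let $\pi_e(\nu)$ be the weight of a planned task of $e$, with $\pi_e(\nu)=0$ on return links. Define the *slack*
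$$s_j(\nu)=\pi_e(\nu)-a_j\cdot\nu,\qquad j\in J_e.$$
By the tables, $\lambda^*$ is consistent, all its entries are at least $1$, and
$$s_j(\lambda^*)=0\ \text{ for planned and rival tasks},\qquad s_j(\lambda^*)\ge1\ \text{ for stray tasks}. \tag{5}$$
Set $c_e=1$ on return links and $c_e=\pi_e(\lambda^*)/(2x_e^*)$ elsewhere. Then $c_e\in[1/4,6]$, and $\pi_e(\lambda^*)=2c_ex_e^*$ for every $e$. With $x_e^{\max}=3$ we may take $\omega=15$.

**Slater condition.** Every VM has an outgoing link, so from every queue some sequence of tasks leads out of the platform. For each queue, add rate $\zeta$ to the plan along one such sequence. Every queue then has net input $-\zeta$, and all loads remain below $3$ when $\zeta$ is small. Each resource realizes these averages by running at its total load on a randomly chosen task.

### B. Cost of deviating from the plan

Fix a stable policy. Write $\langle f\rangle$ for the limit of $T^{-1}\sum_{t<T}\mathbb Ef(t)$ along one sequence of multiples of $T_\Delta$. We choose the sequence so that the cost attains its limit superior and the finitely many bounded averages used below converge.

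Let $y_e(t)=x_e(t)-x_e^*$. Let $x_{\rm riv}(t)$ and $x_{\rm str}(t)$ be the total rates of the rival and the stray tasks. Unmarked norms are Euclidean.

For consistent $\nu$ we have $\nu\cdot r=\sum_e\pi_e(\nu)x_e^*$. Taking the inner product of the dynamics (2) with $\nu$ and averaging therefore gives
$$\sum_e\pi_e(\nu)\langle y_e\rangle=\sum_js_j(\nu)\langle x_j\rangle+\nu\cdot\langle I\rangle. \tag{6}$$

**Lemma 1.** *The optimal cost is $\Phi^*=\sum_ec_e(x_e^*)^2$, and every stable policy satisfies*
$$\mathcal L\ge\tfrac14\langle\|y\|^2\rangle+\langle x_{\rm str}\rangle+\langle\|I\|_1\rangle. \tag{7}$$

*Proof.* We have $c_ex_e^2-c_e(x_e^*)^2=c_ey_e^2+\pi_e(\lambda^*)y_e$. Sum over $e$, average, and apply (6) with $\nu=\lambda^*$. By (5), the difference $\langle\Phi\rangle-\sum_ec_e(x_e^*)^2$ is at least the right side of (7).

To attain $\sum_ec_e(x_e^*)^2$, run every resource at rate $x_e^*$ on its planned task, with $O$ processing classes $1$ and $2$ in alternate frames. The scheduled net input of each queue has bounded partial sums, so the backlogs are bounded. ∎

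Rival tasks have zero slack and do not appear in (7). A second test vector shows that using them also has a cost.

**Lemma 2.** *If a stable policy has $\mathcal L\le1$, then $\langle x_{\rm riv}\rangle\le48\cdot2^m\sqrt{\mathcal L}$.*

*Proof.* Let $\kappa_k=2^{k+1}-2$, so that $\kappa_0=0$ and $\kappa_{k+1}=2\kappa_k+2$. With $\sigma=\sigma_k^w$, define $\mu$ to be

- $\kappa_k$ on $Q_{i+\sigma}$ and $-\kappa_k$ on $Q_{i-\sigma}$ at hub $H^w_{k,i}$;
- $2\kappa_k+1$ on $Q_{i+\sigma}$ at feeder $F^w_{k,i}$;
- zero on all other queues.

It vanishes at $O$ and is therefore consistent.

For any vector $\nu$ and VM $n$, put
$$g_i(\nu,n)=\nu(Q_{i+1}\text{ at }n)-\nu(Q_{i-1}\text{ at }n).$$
On the links of $F^w_{k,i}$, the planned weight minus the rival weight equals
$$\begin{aligned}
&\sigma\,[\,g_i(\nu,F^w_{k,i})-g_i(\nu,H^w_{k,i})\,]&&\text{on the inner link},\\
&\sigma\,[\,g_i(\nu,H^w_{k+1,i'})-g_i(\nu,F^w_{k,i})\,]&&\text{on an outer link}.
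\end{aligned}\tag{8}$$
For $\nu=\mu$, the quantity $\sigma g_i$ equals $2\kappa_k$ at $H^w_{k,i}$, equals $2\kappa_k+1$ at $F^w_{k,i}$, and equals $\kappa_{k+1}$ at $H^w_{k+1,i'}$ for $i'\neq i$. So every rival task has $s_j(\mu)=1$.

For each $k=1,\dots,m$, the hubs of level $k$ and the feeders of level $k-1$ carry $18$ nonzero entries of $\mu$, each of size at most $2^{k+1}$. Hence $\|\mu\|^2\le96\cdot4^m$. Each of these queues is the source or destination of at most two planned tasks, so
$$\sum_e\pi_e(\mu)^2\le4\|\mu\|^2\le(20\cdot2^m)^2.$$
Also $|s_j(\mu)|\le4\|\mu\|_\infty\le8\cdot2^m$ for all $j$. Now (6) with $\nu=\mu$, the Cauchy–Schwarz inequality and (7) give
$$\langle x_{\rm riv}\rangle\le20\cdot2^m\langle\|y\|^2\rangle^{1/2}+8\cdot2^m\big(\langle x_{\rm str}\rangle+\langle\|I\|_1\rangle\big)\le2^m\big(40\sqrt{\mathcal L}+8\mathcal L\big).\qquad∎$$

### C. Amplification by routing

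Define the linear functionals
$$S^w_k(\nu)=\sum_{i=1}^3g_i(\nu,H^w_{k,i}).$$
At level $0$ the functional does not depend on $w$, and we write $S_0$.

**Lemma 3.** *Suppose that, under $\nu$, the planned task of every inner and outer link weighs at least as much as its rival. Then $|S^w_m(\nu)|\ge2^m|S_0(\nu)|$ for some wing $w$.*

*Proof.* Adding the two nonnegative quantities in (8) gives
$$\sigma^w_k\,g_i(\nu,H^w_{k+1,i'})\ge\sigma^w_k\,g_i(\nu,H^w_{k,i}),\qquad i'\ne i.$$
Sum over the six ordered pairs $(i,i')$. Since $g_1+g_2+g_3=0$ at every VM, the left sides add up to $-\sigma^w_kS^w_{k+1}(\nu)$. Therefore
$$\sigma^w_{k+1}S^w_{k+1}(\nu)\ge2\sigma^w_kS^w_k(\nu).$$
Choose $w$ with $wS_0(\nu)=|S_0(\nu)|$ and iterate. ∎

Geometrically, $(g_1,g_2,g_3)$ locates each hub in a plane. When the quantities in (8) all vanish, the hubs of an intermediate level are the midpoints of the sides of the triangle formed by the next level. The two wings handle the two signs of $S_0$.

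**Remark 2.** The restriction to queue-driven policies is necessary, since the alternating policy in Lemma 1 has zero loss for every $T_\Delta$. The platform is also tuned so that planned and rival tasks tie at $\lambda^*$. Theorem 1 is a worst-case statement and makes no claim about randomly perturbed platforms.

## IV. Upper Bound on the Optimality Loss of VNF Placement

### A. A quadratic bound on every platform

An outdated placement can have a weight that falls short of the best by order $T_\Delta$ under $A(t)$. This is the source of the usual linear term. We find a nearby vector under which all the selected tasks are *exactly* optimal. Only the rates are then in error, and their effect on the Lagrangian is of second order.

**Lemma 4.** *Let $\mathcal D\subset\mathbb Z^M$ be a finite spanning set of vectors of norm at most $2$. There is a compact convex set $Z$ in the ball of radius $4^M$ about the origin such that, for every $v\in\mathbb R^M$ with nearest point $z\in Z$ and every $d\in\mathcal D$,*
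$$d\cdot(v-z)>0\quad\Longrightarrow\quad d\cdot v>1.$$

*Proof.* See Appendix B. ∎

**Theorem 2.** *On every platform of Section II that satisfies the Slater condition, and for all $\epsilon>0$ and $T_\Delta\ge1$, the two-timescale dual gradient method is stable, has time-average backlog $O(1/\epsilon+T_\Delta)$, and satisfies*
$$\mathcal L\le\omega^2\Big(M\epsilon+\min\Big\{4N\eta,\;\frac{8|\mathcal E|\,16^M}{c_{\min}}\,\eta^2\Big\}\Big). \tag{9}$$

*Proof.* See Appendix C. ∎

The backlog bound and the linear term in (9) are standard, and the quadratic term is the new part. On a fixed platform, it allows a placement interval of order $1/\sqrt\epsilon$ while keeping the cost–backlog tradeoff $[\epsilon,1/\epsilon]$. The linear term allows only a bounded interval.

### B. Worst-case loss

Let $\mathcal L_N(\epsilon,T_\Delta)$ be the supremum of the loss of the two-timescale dual gradient method over platforms with at most $N$ VMs, one chain of three VNFs, and the three properties listed in Theorem 1.

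**Corollary 1.** *There are absolute constants $C_1,C_2>0$ such that, for $N\ge40$, $T_\Delta\ge2$ and $0<\eta\le1$,*
$$C_1\min\{\eta,\,2^{N/15}\eta^2\}\le\mathcal L_N(\epsilon,T_\Delta)\le C_2\big(N\epsilon+\min\{N\eta,\,2^{21N}\eta^2\}\big).$$
*Moreover, no bound $\mathcal L_N\le f(N)\epsilon+2^{o(N)}\eta^{1+\delta}$ holds, for any function $f$ and any $\delta>0$.*

*Proof.* The upper bound is (9) with $M\le5N$, $|\mathcal E|\le5N$ and $\omega=15$.

For the lower bound, let $m_0=\lfloor(N-10)/30\rfloor$, so that $4^{m_0}\ge2^{N/15}/7$. The method is stable by Theorem 2, so Theorem 1 applies. If $\eta\le4^{-m_0}$, use (4) with $m=m_0$. Otherwise choose $1\le m\le m_0$ with $4^{-m}<\eta\le4^{1-m}$. The minimum in (4) is then at least $\eta/4$.

For the last claim, fix $\eta=4^{-m}$ and let $T_\Delta\to\infty$, so that $\epsilon\to0$. The proposed bound and (4) would give $10^{-14}\le2^{o(m)}4^{-\delta m}$, which fails for large $m$. ∎

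Thus, apart from the $O(N\epsilon)$ term that is present with per-slot placement, the worst-case loss is linear in $\eta$ up to a factor $O(N)$ until $\eta$ is exponentially small in $N$. Below that scale it is $2^{\Theta(N)}\eta^2$.

## V. Conclusions

For the two-timescale dual gradient method with quadratic costs, under the assumptions of Theorem 2, slow placement adds a loss of second order in $\epsilon T_\Delta$. That order cannot be improved in general. The coefficient can be exponential in the size of the platform, already for one chain of three VNFs, and neither a different placement rule nor a slowly varying learned offset prevents this. We have not determined the best base of the exponential, or whether the same effect occurs for a single chain of two VNFs.

## Appendix

### A. Proof of Theorem 1

Assume $\mathcal L\le10^{-14}4^{-m}$, since otherwise (4) holds. We show that $\mathcal L\ge10^{-8}4^m\eta^2$.

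**Step 1: most slots follow the plan.** Call a slot *regular* if $\|y\|_\infty\le1/16$, $\|I\|_1\le1/16$, and every resource other than the return links selects a planned task. Those resources have $x_e^*\ge1$. So if only the last condition fails, some rival or stray task runs at rate at least $15/16$. Consequently,
$$\mathbf 1\{\text{irregular}\}\le256\|y\|^2+16\|I\|_1+\tfrac{16}{15}(x_{\rm str}+x_{\rm riv}).$$
By Lemmas 1 and 2,
$$\langle\mathbf 1\{\text{irregular}\}\rangle\le1024\,\mathcal L+52\cdot2^m\sqrt{\mathcal L}\le6\cdot10^{-5}.$$
Call a frame *good* if at most $T_\Delta/1000$ of its slots are irregular. By Markov's inequality, the long-run expected fraction of good frames is at least $0.94$.

**Step 2: a fixed placement moves $S_0$.** Let $Y(t)=S_0(A(t))$, that is,
$$Y=Q_2(H_{0,1})-Q_3(H_{0,1})+Q_3(H_{0,2})-Q_1(H_{0,2})+Q_1(O)-Q_2(O).$$
None of these six queues has external arrivals. In a regular slot, at most fourteen resources act on them:

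- six inner links, each supplying one of the six queues at nominal rate $1$;
- three exit links and the processor of $H_{0,2}$, each draining one of the first four queues at nominal rate $1$;
- the processor of $O$, draining either $Q_1(O)$ or $Q_2(O)$ at nominal rate $2$;
- three return links, at nominal rate $0$.

At the nominal rates, $Y$ changes by $-2$ if $O$ processes class $1$ and by $+2$ if it processes class $2$. The rate deviations and $I$ alter this by at most $15/16$.

The VNF at $O$ is fixed within a frame. Hence the increments of $Y$ in all regular slots of one frame have the same sign and size at least $1$. In any slot the increment has size at most $6\omega=90$.

Consider a good frame starting at $\tau$, and let $h=\lceil T_\Delta/2\rceil$. The pairs $(t,t+h)$ with $\tau\le t<\tau+\lfloor T_\Delta/2\rfloor$ are disjoint and lie in the frame. For each of them,
$$|Y(t+h)-Y(t)|\ge h-91\,T_\Delta/1000\ge0.4\,T_\Delta.$$
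The increments of $b$ tend to zero uniformly. So in every sufficiently late good frame,
$$|S_0(\gamma(t+h))-S_0(\gamma(t))|\ge\eta/3,$$
and one slot of each pair has $|S_0(\gamma)|\ge\eta/6$.

Since $T_\Delta\ge2$, there are at least $T_\Delta/3$ pairs. After discarding the irregular slots, at least $0.33\,T_\Delta$ such slots remain in the frame. By Step 1,
$$\big\langle\mathbf 1\{\text{regular and }|S_0(\gamma)|\ge\eta/6\}\big\rangle\ge0.94\cdot0.33>0.3. \tag{10}$$

**Step 3: the amplified signal appears in the rates.** In a regular slot, every inner and outer link selects its planned task. That task therefore weighs at least as much as its rival under $\gamma$. By Lemma 3, some wing has
$$|S_m^w(\gamma)|\ge2^m|S_0(\gamma)|. \tag{11}$$

In the same slot, every selected planned task has a rate strictly between $0$ and $3$. By (3) its weight is $a_j\cdot\gamma=2c_ex_e$, while $a_j\cdot\lambda^*=2c_ex_e^*$. Hence
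$$|a_j\cdot(\gamma-\lambda^*)|\le12\|y\|.$$
From each input queue of an ordinary hub, at most six planned tasks lead out of the platform. All of them are selected in a regular slot, and their vectors $a_j$ sum to the unit vector of that queue. So $\gamma$ and $\lambda^*$ differ by at most $72\|y\|$ on that queue.

The three hubs of level $m$ in a wing carry the same entries of $\lambda^*$, which gives $S_m^w(\lambda^*)=0$. As $S_m^w$ is a signed sum of six entries,
$$|S_m^w(\gamma)|\le432\|y\|.$$
Combined with (11), this shows that $\|y\|\ge2^m\eta/2592$ in every slot counted in (10). Lemma 1 now gives
$$\mathcal L\ge\frac{0.3}{4}\cdot\frac{4^m\eta^2}{2592^2}\ge10^{-8}\,4^m\eta^2.\qquad∎$$

### B. Proof of Lemma 4

Let $E$ range over the subspaces spanned by subsets of $\mathcal D$, and let $\Pi$ denote orthogonal projection. Let $\operatorname{vol}(E)$ be the least volume of a parallelepiped spanned by a basis of $E$ taken from $\mathcal D$, with $\operatorname{vol}(\{0\})=1$. A squared volume is a positive integer Gram determinant, so $1\le\operatorname{vol}(E)\le2^{\dim E}$. Put
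$$\rho(E)=\frac{4^{\dim E}}{\operatorname{vol}(E)}\in[1,\,4^{\dim E}],$$
and define
$$Z=\{z:\ \|\Pi_{E^\perp}z\|^2\le16^M-\rho(E)^2\ \text{ for all }E\ne\mathbb R^M\}.$$
The same inequality holds trivially for $E=\mathbb R^M$. The constraint for $E=\{0\}$ gives $\|z\|\le4^M$.

The origin satisfies all the defining constraints strictly. By the Karush–Kuhn–Tucker conditions, $v-z$ is a nonnegative combination of the vectors $\Pi_{E^\perp}z$ over the constraints that are tight at $z$. If $d\cdot(v-z)>0$, some tight $E$ therefore has $d\cdot\Pi_{E^\perp}z>0$.

Let $\ell=\|\Pi_{E^\perp}d\|\in(0,2]$ and $E'=E+\mathbb Rd$. Appending $d$ to a minimizing basis of $E$ shows that $\operatorname{vol}(E')\le\ell\operatorname{vol}(E)$, so $\rho(E')\ge4\rho(E)/\ell$. Tightness for $E$ and the inequality for $E'$ give
$$\begin{aligned}
(d\cdot\Pi_{E^\perp}z)^2&=\ell^2\big(\|\Pi_{E^\perp}z\|^2-\|\Pi_{E'^\perp}z\|^2\big)\\
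&\ge\ell^2\big(\rho(E')^2-\rho(E)^2\big)\ge12\rho(E)^2.
\end{aligned}$$
Tightness for $E$ and $\|z\|\le4^M$ also give $\|\Pi_Ez\|\le\rho(E)$. Hence
$$d\cdot v>d\cdot z\ge(\sqrt{12}-2)\rho(E)>1.\qquad∎$$

### C. Proof of Theorem 2

**Dual function.** Add to each $J_e$ an idle task $0$ with $a_0=0$. Define
$$\psi_{e,t}(\xi)=\max_{0\le x\le x_e^{\max}}\{\xi x-c_e(t)x^2\},\qquad D_t(\lambda)=\lambda\cdot R(t)-\sum_e\psi_{e,t}\Big(\max_{j\in J_e}a_j\cdot\lambda\Big),$$
and let $D(\lambda)=\mathbb ED_t(\lambda)$. For $\lambda\ge0$, every policy satisfies
$$D_t(\lambda)\le\Phi(t)+\lambda\cdot\Big(R(t)-\sum_jx_j(t)a_j\Big)\le\Phi(t)+\lambda\cdot\big(A(t+1)-A(t)\big).$$
Average this along stable policies. Separately, take the expectation of the first inequality under the Slater policy. With $\Phi^{\max}$ a bound on the cost of one slot, we obtain
$$D(\lambda)\le\Phi^*,\qquad D(\lambda)\le\Phi^{\max}-\zeta\|\lambda\|_1. \tag{12}$$

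The maximizer in $\psi_{e,t}(\xi)$ is $\psi_{e,t}'(\xi)=\min\{[\xi]^+/(2c_e(t)),x_e^{\max}\}$. This derivative lies in $[0,\omega]$ and is $1/(2c_{\min})$-Lipschitz.

**Error of the selected tasks.** Now run the dual gradient method. In slot $t$, let $j_e$ be the task selected by $e$ if its weight is positive, and the idle task otherwise. Then $x_e(t)=\psi'_{e,t}(\xi_e)$, where $\xi_e=\epsilon\,a_{j_e}\cdot A(t)$.

Put $\Gamma=4\omega T_\Delta$. Within a frame, each $[a_j\cdot A]^+$ changes by at most $\Gamma/2$. A task that maximized this quantity at the start of the frame remains permitted. Therefore
$$(a_j-a_{j_e})\cdot A(t)\le\Gamma\qquad\text{for all }j\in J_e. \tag{13}$$
For links, (13) holds with $0$ in place of $\Gamma$.

**Linear bound and stability.** We have $\|A(t+1)-A(t)\|^2\le M\omega^2$ and $A_l(t)I_l(t)\le\omega^2/4$. With (13) applied to the $N$ processors, these give
$$\begin{aligned}
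\Phi(t)+\frac\epsilon2\big(\|A(t+1)\|^2-\|A(t)\|^2\big)&\le\epsilon A(t)\cdot R(t)-\sum_e\psi_{e,t}(\xi_e)+M\omega^2\epsilon\\
&\le D_t(\epsilon A(t))+\omega^2(M\epsilon+4N\eta).
\end{aligned}$$
The backlog $A(t)$ is independent of the arrivals and prices of slot $t$. Take expectations and sum over $t$. The first bound in (12) gives $\mathcal L\le\omega^2(M\epsilon+4N\eta)$. The second bounds the time-average backlog by
$$\frac{\Phi^{\max}+\omega^2(M\epsilon+4N\eta)}{\zeta\epsilon}=O(1/\epsilon+T_\Delta).$$

**Quadratic bound.** Let $\mathcal D$ consist of the signed unit vectors and the nonzero differences $a_j-a_{j'}$ of tasks of the same resource. The source queues of a resource are distinct from its destination queues, so these vectors have norm at most $2$.

Take $Z$ from Lemma 4. Let $z(t)$ be the point of $\Gamma Z$ nearest to $A(t)$, and put $\tilde A(t)=A(t)-z(t)$. By scaling,
$$d\cdot\tilde A(t)>0\quad\Longrightarrow\quad d\cdot A(t)>\Gamma\qquad(d\in\mathcal D).$$
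This has three consequences.

1. Taking $d=-\mathbf 1_l$ shows that $\tilde A(t)\ge0$.
2. Taking $d=\mathbf 1_l$ shows that $\tilde A_l(t)>0$ implies $A_l(t)>\omega$. Hence $\tilde A(t)\cdot I(t)=0$.
3. Taking $d=a_j-a_{j_e}$ and using (13) shows that $j_e$ has the largest weight under $\tilde A(t)$ among *all* tasks of $e$, including those of VNFs that are not installed.

Define $U(t)=\frac12\|\tilde A(t)\|^2$. Since $U(t+1)\le\frac12\|A(t+1)-z(t)\|^2$,
$$U(t+1)-U(t)\le\tilde A(t)\cdot\big(A(t+1)-A(t)\big)+\tfrac12M\omega^2.$$
Put $\tilde\xi_e=\epsilon\,a_{j_e}\cdot\tilde A(t)$. By consequence 2,
$$\Phi(t)+\epsilon\big(U(t+1)-U(t)\big)\le\epsilon\tilde A(t)\cdot R(t)+\sum_e\big(c_e(t)x_e^2-\tilde\xi_ex_e\big)+\tfrac12M\omega^2\epsilon.$$
Because $x_e=\psi_{e,t}'(\xi_e)$ and $\psi_{e,t}'$ is Lipschitz,
$$c_e(t)x_e^2-\tilde\xi_ex_e=-\psi_{e,t}(\xi_e)-\psi_{e,t}'(\xi_e)(\tilde\xi_e-\xi_e)\le-\psi_{e,t}(\tilde\xi_e)+\frac{(\tilde\xi_e-\xi_e)^2}{4c_{\min}}.$$
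Moreover, $(\tilde\xi_e-\xi_e)^2\le2\epsilon^2\|z(t)\|^2\le32\cdot16^M\omega^2\eta^2$. By consequence 3, $\tilde\xi_e$ is the largest weight of a task of $e$ under $\epsilon\tilde A(t)$. Therefore
$$\Phi(t)+\epsilon\big(U(t+1)-U(t)\big)\le D_t(\epsilon\tilde A(t))+\tfrac12M\omega^2\epsilon+\frac{8|\mathcal E|\,16^M\omega^2}{c_{\min}}\eta^2.$$
The vector $\tilde A(t)$ is nonnegative and is a function of $A(t)$. So (12) gives $\mathbb ED_t(\epsilon\tilde A(t))\le\Phi^*$. Summing over $t$ and using $U\ge0$ proves the quadratic part of (9). ∎
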